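\documentclass[fleqn,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Proof}{\par\noindent\textit{Proof.} }
\newcommand{\ProofOf}[1]{\par\medskip\noindent\textit{Proof of #1.} }
\newcommand{\EndProof}{\hfill$\Box$\par\medskip}
\newcommand{\Case}[1]{\par\smallskip\noindent\textsc{Case} #1:~~}
\newenvironment{calc}{\[\begin{array}{cl}}{\end{array}\]}
\newcommand{\hint}[2]{\\ #1 & \qquad\{\ \mbox{#2}\ \}\\}
\newcommand{\Ext}{\mathit{Ext}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Mem}{\mathit{Mem}}
\newcommand{\up}{\mathit{parent}}
\newcommand{\TA}{\mathcal{A}}
\newcommand{\TB}{\mathcal{B}}

\title{On solving boolean equations of bounded alternation\\ in sublinear space}
\author{Claude}
\date{Autonomous unpublished manuscript}

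\begin{document}
\maketitle

\begin{abstract}
A system of $n$ monotone boolean equations with $d$ alternating levels of
least and greatest fixpoints, given by formulas of total length $m$, can be
solved deterministically in $O(d^2\,n^{1-1/(4d-1)}\log^2 m)$ bits of work
space. For fixed $d$ and polynomial $m$, this is polynomially less than the
size of a single iterate. In particular, B\"uchi games on $n$ vertices can be
solved in space $O(n^{6/7}\log^2 n)$. The method does not run in polynomial
time.
\end{abstract}

\section{Introduction}

Program analyzers, model checkers, and solvers for infinite games often end
by solving a system of monotone boolean equations. A safety property calls
for one least or greatest fixpoint. Liveness and fairness properties call for
fixpoints of both kinds, nested inside one another. This paper is about the
amount of memory needed to compute such fixpoints.

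Consider first a single least fixpoint in $n$ variables. Kuncak and
Leino~\cite{KL} study two expressions for it. The Expanded Closed Form
applies the whole system $n$ times, and its direct evaluation keeps an
iterate of $n$ bits. The Pruned Closed Form expands one variable at a time,
and its direct evaluation keeps track of up to $n$ enclosing functions.
Nested fixpoints can likewise be computed by iterating in place, with one bit
for each variable. Each of these methods takes at least linear space, and it
is natural to suspect that a solver has to remember something about every
variable.

We show that it does not. Let the system have $d$ alternating levels of least
and greatest fixpoints, and let its right-hand sides be formulas of total
length $m$. Then the solution can be computed in
\begin{equation}\label{eq:bound}
  O\bigl(d^2\; n^{1-\frac{1}{4d-1}}\;\log^2 m\bigr)
\end{equation}
bits of work space. For $d=1,2,3,4$ the exponents are
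\[ 2/3, \qquad 6/7, \qquad 10/11, \qquad 14/15 \]

For example, take a game on a graph in which one player tries to visit a set
of target vertices infinitely often (a B\"uchi game). The equation of a vertex
is the disjunction of its successors if that player moves there, and their
conjunction otherwise. The targets form an outer greatest fixpoint and the
remaining vertices form an inner least fixpoint. So $d=2$, and the winner can
be found in space $O(n^{6/7}\log^2 n)$, however many edges the graph has. The
same argument gives polynomially sublinear space for parity games with any
fixed number of priorities.

Williams~\cite{Williams} showed that multitape time $t$ can be simulated in
space $O(\sqrt{t\log t})$. A simulation of that kind does not
give~(\ref{eq:bound}). It takes about $n^2$ steps just to read a dense game,
and the square root of that is already $n$. We know of no earlier bound of
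the form $n^{1-\varepsilon}$ for alternating fixpoints, even for B\"uchi
games.

Because~(\ref{eq:bound}) covers every fixed $d$, it also separates two
logics. On ordered structures, least fixpoint logic is weaker than partial
fixpoint logic if and only if $\mathrm{P}\neq\mathrm{PSPACE}$
\cite{Immerman,Vardi}. We prove unconditionally that it is weaker when both
logics are restricted to fixpoints of arity at most $k$ without first-order
parameters. This holds for every $k\ge1$, with no restriction on nesting.

The result has two limitations. Our only bound on the running time is
exponential in the space. Also, the saving shrinks as $d$ grows: for
polynomial $m$ the space is $o(n)$ when $d\le\log n/(20\log\log n)$, but we
obtain no saving for arbitrary $d$.

The proof introduces a new expression for the solution, the \emph{Guided
Closed Form}. It is built from short programs whose variables hold sets that
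only grow. The following sections define this form, prove that it denotes the
solution, and show how to evaluate it without storing any of its sets.

\section{Using Rankings}\label{sec:rank}

This section recalls how the value of a nested fixpoint is certified. It then
indicates, for one and two levels, how short certificates save space. The two
lemmas are versions of known facts about signatures and progress
measures~\cite{SE,Jur,HSC}. We prove them in the form that we need.

Let $V=\{1,\ldots,n\}$, and identify a boolean vector with the subset of $V$
on which it is 1. A \emph{system with $d$ levels} gives each $v\in V$ a
monotone function $f_v\colon 2^V\to\{0,1\}$ and a level
$\lambda(v)\in\{1,\ldots,d\}$. We write $V_j$ for the set of variables of
level $j$, and use $V_{\le j}$, $V_{<j}$, $V_{>j}$ similarly. A level may be
empty. Each level has a sign, $\mu$ or $\nu$, and consecutive levels have
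opposite signs. We extend this alternation to two more levels $d+1$ and
$d+2$, which are empty.

Level 1 is innermost. For $Y\subseteq V_{>j}$, the set $S_j(Y)$ results from
solving levels $1,\ldots,j$ while the outer variables are held at $Y$. That
is, $S_0(Y)=Y$, and for $j\ge1$,
\[ S_j(Y) \;=\; S_{j-1}(Y\cup U) \]
where $U$ is the least (sign $\mu$) or greatest (sign $\nu$) fixpoint of the
following function on subsets of $V_j$:
\[ \Phi(X) \;=\; \{\, v\in V_j \mid f_v(S_{j-1}(Y\cup X))=1 \,\} \]
By induction, $\Phi$ and $S_j$ are monotone, and $S_j(Y)\cap V_{>j}=Y$. The
\emph{solution} consists of the true variables $E^1=S_d(\emptyset)$ and the
false variables $E^0=V\setminus E^1$.

We treat truth and falsity symmetrically, as two \emph{sides}, 1 and 0.
Side~1 \emph{owns} the $\mu$-levels and side~0 owns the $\nu$-levels. Put
\[ f^1_v(X)=f_v(X) \qquad\qquad f^0_v(X)=1-f_v(V\setminus X) \]
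Complementation exchanges least and greatest fixpoints. Hence $E^0$ is the
set of true variables of the \emph{dual} system, which has the functions
$f_v^0$ and the opposite signs. By monotonicity,
\begin{equation}\label{eq:meet}
  f^1_v(X)=1 \;\wedge\; f^0_v(X')=1 \quad\Rightarrow\quad X\cap X'\neq\emptyset
\end{equation}

An \emph{$s$-ranking} is a pair $(D,r)$, where $D\subseteq V$ and $r$ gives
each $v\in D$ a vector. This vector has one coordinate
$r_i(v)\in\{0,\ldots,n\}$ for each level $i\le d$ that side $s$ owns. We write
$\le_j$ and $<_j$ for lexicographic comparison of the coordinates $i\ge j$,
highest level first. Note that $\le_i$ implies $\le_j$ when $i\le j$. The
variables on which $v\in D$ may rely are
\[
  A_r(v) \;=\; \begin{cases}
   \{\,w\in D \mid r(w) <_{\lambda(v)} r(v)\,\} & \mbox{if $s$ owns $\lambda(v)$}\\
   \{\,w\in D \mid r(w) \le_{\lambda(v)} r(v)\,\} & \mbox{otherwise}
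  \end{cases}
\]
The ranking is \emph{valid over} a set $X$ if $f^s_v(X\cup A_r(v))=1$ for
every $v\in D$.

\begin{lemma}\label{lem:exist}
For each side $s$, there is an $s$-ranking $(E^s,r)$ that is valid over
$\emptyset$.
\end{lemma}
\Proof
By duality, it suffices to treat $s=1$. We show by induction on $j$ that, for
every $Y\subseteq V_{>j}$, the set $D=S_j(Y)\setminus Y$ carries a 1-ranking
valid over $Y$ with two more properties: its coordinates above $j$ are zero,
and
\begin{equation}\label{eq:pos}
  r_{\lambda(v)}(v)\ge1 \quad\mbox{whenever $\lambda(v)$ is a $\mu$-level}
\end{equation}
For $j=0$, the set $D$ is empty. For $j\ge1$, let $U$ and $\Phi$ be as in the
definition of $S_j(Y)$.

\Case{level $j$ has sign $\nu$}
The induction hypothesis gives a ranking of $D\setminus U$ that is valid over
$Y\cup U$. Extend it by giving the zero vector to the members of $U$. For
$v\in D\setminus U$, property~(\ref{eq:pos}) yields $U\subseteq A_r(v)$, so
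the condition for $v$ now holds over $Y$. For $v\in U$, we have $A_r(v)=D$,
and $f_v(Y\cup D)=1$ because $U=\Phi(U)$.

\Case{level $j$ has sign $\mu$}
Let $U_t=\Phi^t(\emptyset)$ and $W_t=S_{j-1}(Y\cup U_t)$. The sets $W_t$
increase with $t$, and $W_n=S_j(Y)$. Let $r^t$ be the ranking of
$W_t\setminus(Y\cup U_t)$ given by the induction hypothesis. For $v\in D$, let
$r_j(v)$ be the least $t$ with $v\in W_t$. Set the lower coordinates of $v$ to
zero if $v\in V_j$, and copy them from $r^t(v)$ otherwise.

Fix $v\in D$ and let $t=r_j(v)$. If $v\in V_j$, then $v\in U_t$, so $t\ge1$ and
$f_v(W_{t-1})=1$. This suffices, since $Y\cup A_r(v)=W_{t-1}$.

If $v\in V_{<j}$, it suffices to show $U_t\cup A_{r^t}(v)\subseteq A_r(v)$.
Any $w$ on the left lies in $W_t$, so $r_j(w)\le t$. If $r_j(w)<t$, we are
done. If $r_j(w)=t$, the lower coordinates decide. For $w\in U_t$ they are
zero and we use~(\ref{eq:pos}). For $w\in A_{r^t}(v)$ they are those of $r^t$.
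\EndProof

Given a ranking $(D,r)$, a \emph{$j$-class} is a maximal nonempty subset of
$D$ on which the coordinates $i\ge j$ are constant. The $j$-classes are
linearly ordered by $<_j$. A \emph{$j$-prefix} is the union of an initial
segment of them. Every $(j+1)$-prefix is a $j$-prefix. If $v$ lies in a
$j$-prefix and $\lambda(v)\le j$, then $A_r(v)$ lies in that prefix too.

\begin{lemma}\label{lem:cross}
Let $T$ be a $j$-prefix of an $s$-ranking $(E,r)$ that is valid over
$\emptyset$. Let $(D,r')$ be a $(1-s)$-ranking that is valid over $X$, with
$D\subseteq V_{\le j}$. Then
\[ X\cap T=\emptyset \quad\Rightarrow\quad D\cap T=\emptyset \]
\end{lemma}
\Proof
Suppose $X\cap T=\emptyset$ and $v\in D\cap T$. By~(\ref{eq:meet}), some $w$
lies in both $A_r(v)$ and $X\cup A_{r'}(v)$. Since $A_r(v)\subseteq T$, this
$w$ is not in $X$. Thus
\[ w \;\in\; A_r(v)\cap A_{r'}(v) \;\subseteq\; D\cap T \]
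Repeating the step from $v$ to $w$ eventually produces a cycle. Let $i$ be the
highest level on the cycle, and consider the ranking of the side that owns
$i$. With respect to $\le_i$, it does not increase on any step of the cycle,
and it decreases strictly on a step that leaves a variable of level $i$. This
is impossible.
\EndProof

We now sketch the use of rankings, ignoring logarithmic factors. The rest of
this section is motivation only.

A \emph{search} of size $p$ adds to a set $X$ the domain of every ranking that
has at most $p$ variables and is valid over $X$. For a single least fixpoint,
$n/p$ searches reach the solution. Suppose we store none of the intermediate
sets and recompute their bits by recursion. Each pending search then holds the
ranking it is currently trying, which takes $p$ bits, so the total is still
$n$. However, the sets only grow. We will see that, at the price of $n/K$
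shared counters, at most $K$ searches on one growing set need to hold a
ranking at the same time. The total becomes
\[ n/K \;+\; Kp \;+\; n/p \]
which is about $n^{2/3}$ for $K=p=n^{1/3}$.

For two levels, let the outer level alternate between a search of size $p_2$
and a complete solution of the inner level. Steps of the outer iteration that
settle few variables have short certificates, so the search takes many of them
at once. Therefore about $n/p_2$ rounds suffice. Each round has its own inner
growing set, with searches of size $p_1$. The total is
\[ n/K \;+\; Kp_2 \;+\; (n/p_2)\,(Kp_1+n/p_1) \]
which is about $n^{6/7}$ for $K=n^{1/7}$, $p_2=n/K^2$, and $p_1=n/K^4$.

Continuing in this way would square the number of rounds at each new level.
The general construction avoids that by two means. It guesses how many rounds
each inner computation needs, and it lets different inner computations
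continue the same growing set.

\section{The theorem}\label{sec:theorem}

Fix a system with $n$ variables and $d$ levels, and an integer $K\ge2$ with
$K^{4d-1}\le n$. (Systems too small for such a $K$ are handled separately at
the end of the proof.) For $1\le j\le d+1$, put
\[ R_j=K^{2(d+1-j)} \qquad\qquad p_j=\lceil n/R_j\rceil \]
Since $R_j\le n$, we have $p_j\le 2n/R_j$. For $1\le j\le d$, with $s$ the side
that owns $j$, the search at level $j$ is the monotone function
\[
  \Ext_j(X) \;=\; X\;\cup\;\bigcup\,\bigl\{\, D\subseteq V_{\le j} \bigm|
   |D|\le p_j \mbox{ and some $s$-ranking $(D,r)$ is valid over $X$}\,\bigr\}
\]

A \emph{guide} is an ordered rooted tree whose nodes have positive levels. The
root has level $d+1$ or $d+2$, the children of a node of level $j+2$ have
level $j$, and for each $j\le d$ there are at most $2R_j$ nodes of level $j$.
All levels of a guide are owned by the same side, and we call it a guide
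\emph{for} that side.

Let $\TA$ be a guide with root level $d+2$, and let $\TB$ be a guide with root
level $d+1$. For each node $\alpha$ of either guide we introduce a variable
$G_\alpha$, which holds a subset of $V$ and is initially empty. If $\beta$ is a
root, we read $G_{\up(\beta)}$ as $\emptyset$. For a node $\alpha$ of level
$j+2$ and a node $\beta$ of level $j+1$, define:
\[
\begin{array}{l}
\Run(\alpha,\beta):\\
\qquad G_\beta \;:=\; G_\beta\,\cup\,G_{\up(\beta)}\,\cup\,(V_{j+1}\setminus G_\alpha)\\
\qquad \mbox{\textbf{for} each child $\gamma$ of $\alpha$, from left to right, \textbf{do}}\\
\qquad\qquad G_\beta \;:=\; \Ext_j(G_\beta)\\
\qquad\qquad \Run(\beta,\gamma)\\
\qquad\qquad G_\beta \;:=\; G_\beta\,\cup\,(V\setminus G_\gamma)
\end{array}
\]
The variables are global and are never reset. Informally, $G_\beta$ collects
what one side has established against the node $\beta$ of the other side.

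Call $\Run$ on the roots of $\TA$ and $\TB$, and let $Z(\TA,\TB)$ be the final
value of the variable at the root of $\TB$. The flow of control depends only
on the two guides, so $Z(\TA,\TB)$ is defined by a straight-line program. The
Guided Closed Form is the right-hand side of the following identity.

\begin{theorem}\label{thm:form}
Let $s$ be the side that owns level $d$. With $\TA$ and $\TB$ ranging over the
guides of root levels $d+2$ and $d+1$, respectively,
\[ E^s \;=\; \bigcup_{\TA}\;\bigcap_{\TB}\; Z(\TA,\TB) \]
\end{theorem}

To state the space bound, we use deterministic Turing machines with a
read-only input tape and a write-only output tape, and we count the bits on
the work tapes. The input lists the levels, their signs, and a formula for
each $f_v$. Formulas are fully parenthesized and are built from variables,
constants, $\neg$, and binary $\wedge$ and $\vee$. They are assumed to define
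monotone functions. Let $m\ge\max(n,d,2)$ be the length of the input.

\begin{theorem}\label{thm:space}
There is a deterministic algorithm that, given any such system with $n$
variables and $d$ levels, outputs its solution using
\[ O\bigl(d^2\; n^{1-1/(4d-1)}\;\log^2 m\bigr) \]
bits of work space. The implied constant is absolute.
\end{theorem}

\section{Proof}\label{sec:proof}

We need three lemmas. The first constructs a good guide for each side. The
second shows that a good guide works against every guide of the other side.
The third evaluates the resulting program.

\begin{lemma}\label{lem:guide}
Let $s$ be a side, and let $(E^s,r)$ be the ranking of Lemma~\ref{lem:exist}.
There is a guide for $s$ whose nodes carry sets
$P_\alpha\subseteq T_\alpha$, with $P_\alpha=\emptyset$ and $T_\alpha=E^s$ at
the root, such that the following holds. For any node $\alpha$, of level $i$
and with children $\gamma_1,\ldots,\gamma_k$ ($k\ge0$), put
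\[ B_0=P_\alpha\cup(T_\alpha\cap V_{i-1}) \qquad\qquad
   B_h=B_{h-1}\cup T_{\gamma_h} \quad (1\le h\le k) \]
where $V_0=\emptyset$. Then
\begin{itemize}
\item[(a)] $T_\alpha$ is an $i$-prefix, and
           $T_\alpha\setminus P_\alpha\subseteq V_{<i}$;
\item[(b)] $B_k=T_\alpha$;
\item[(c)] $P_{\gamma_h}\subseteq\Ext_{i-2}(B_{h-1})$ for $1\le h\le k$.
\end{itemize}
\end{lemma}
\Proof
We build the tree from the root, which satisfies (a). Let $\alpha$ be a node
of level $i$ that satisfies (a), and let $j=i-2$. The set
$M=T_\alpha\setminus B_0$ is contained in $V_{\le j}$.

\Case{$M=\emptyset$}
Make $\alpha$ a leaf. Then (b) and (c) hold. This case includes all nodes of
levels 1 and 2.

\Case{$M\neq\emptyset$}
Let $M_1,M_2,\ldots$ be the nonempty intersections of $M$ with the
$j$-classes, in increasing order. Let $H_e$ be the least $j$-prefix that
contains $M_e$. Since $T_\alpha$ is a $j$-prefix, $H_e\subseteq T_\alpha$, and
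therefore
\begin{equation}\label{eq:H}
  B_0\cup H_e \;=\; B_0\cup M_1\cup\cdots\cup M_e
\end{equation}
Cut the sequence $M_1,M_2,\ldots$ into consecutive groups. Close a group as
soon as it contains at least $p_j$ variables, or when the sequence ends. If
the $h$-th group is $M_a,\ldots,M_e$, create a child $\gamma_h$ with
\[ T_{\gamma_h}=H_e \qquad\qquad P_{\gamma_h}=H_e\setminus(M_e\cap V_{<j}) \]
The child satisfies (a), and (b) follows from~(\ref{eq:H}).

For (c), note that $B_{h-1}=B_0\cup M_1\cup\cdots\cup M_{a-1}$. Let
$D=M_a\cup\cdots\cup M_{e-1}$. The group was not closed before $M_e$, so
$|D|<p_j$. Take any $v\in P_{\gamma_h}\setminus B_{h-1}$. It lies in
$D\cup(M_e\cap V_j)$.

For every $w\in D\cup\{v\}$, the set $A_r(w)$ lies in $j$-classes strictly
before the class of $M_e$. For $w\in D$ this is because $\lambda(w)\le j$. For
$w\in M_e\cap V_j$ it is because $s$ owns $j$. Hence
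\[ A_r(w)\;\subseteq\; H_e\setminus M_e \;\subseteq\; B_{h-1}\cup D \]
So the restriction of $r$ to $D\cup\{v\}$ is valid over $B_{h-1}$. It has at
most $p_j$ variables, all in $V_{\le j}$, and thus $v\in\Ext_j(B_{h-1})$.

\smallskip
It remains to bound the number $N_j$ of nodes of level $j\le d$. Write
$C_\alpha=T_\alpha\setminus P_\alpha$. The sets $C_\gamma$ of the children of
$\alpha$ are disjoint subsets of $C_\alpha$, so the sets $C_\alpha$ on any one
level are disjoint. By downward induction on $j$:
\begin{calc}
 & N_j
\hint{\le}{a node $\alpha$ of level $j+2$ has at most $|C_\alpha|/p_j+1$ children}
 & n/p_j+N_{j+2}
\hint{\le}{level $j+2$ holds only the root, or the induction hypothesis applies}
 & R_j+\max(1,\;2R_j/K^4)
\hint{\le}{$K\ge2$}
 & 2R_j
\end{calc}
So the tree is a guide.
\EndProof

We call the guide of Lemma~\ref{lem:guide} the \emph{good} guide for $s$.

\begin{lemma}\label{lem:run}
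Suppose one of the two guides is good and the other is arbitrary. Call the
nodes of the former good. Then the execution has the following properties.
\begin{itemize}
\item[(i)] At all times, $G_\alpha\cap T_\alpha=\emptyset$ for every good
  node $\alpha$.
\item[(ii)] On entry to $\Run(\alpha,\beta)$, we have
  $P_\alpha\subseteq G_{\up(\beta)}$ if $\alpha$ is good, and
  $P_\beta\subseteq G_\alpha$ if $\beta$ is good.
\item[(iii)] On exit from $\Run(\alpha,\beta)$, we have
  $T_\alpha\subseteq G_\beta$ if $\alpha$ is good.
\end{itemize}
\end{lemma}
\Proof
By induction over the execution. Initially (i) holds because all variables are
empty. Property (ii) holds for the outermost call because the good root has an
empty set $P$. Consider a call $\Run(\alpha,\beta)$, with $\alpha$ of level
$j+2$. Its own assignments change only $G_\beta$. Throughout, we use that no
variable ever shrinks.

\Case{$\alpha$ is good}
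Assignments to $G_\beta$ do not affect (i). Let $\gamma_h$ and $B_h$ be as in
Lemma~\ref{lem:guide}. After the first assignment:
\begin{calc}
 & G_\beta
\hint{\supseteq}{the assignment}
 & G_{\up(\beta)}\cup(V_{j+1}\setminus G_\alpha)
\hint{\supseteq}{(ii) and (i)}
 & P_\alpha\cup(V_{j+1}\cap T_\alpha)
\hint{=}{definition}
 & B_0
\end{calc}
Suppose $G_\beta\supseteq B_{h-1}$ when the iteration for $\gamma_h$ begins.
By Lemma~\ref{lem:guide}(c) and the monotonicity of $\Ext_j$, the search
establishes $P_{\gamma_h}\subseteq G_\beta$. This is (ii) for
$\Run(\beta,\gamma_h)$. By (i) for $\gamma_h$, the assignment after that call
puts all of $T_{\gamma_h}$ into $G_\beta$, so $G_\beta\supseteq B_h$. When the
loop ends, (iii) follows from Lemma~\ref{lem:guide}(b).

\Case{$\beta$ is good}
For each call $\Run(\beta,\gamma)$, property (ii) says
$P_\beta\subseteq G_\alpha$, which held on entry. It remains to check that none
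of the three kinds of assignment puts a member of $T_\beta$ into $G_\beta$.

Consider the first assignment. If $\beta$ has a parent, then
$T_\beta\subseteq T_{\up(\beta)}$ by Lemma~\ref{lem:guide}(b), so
$G_{\up(\beta)}$ misses $T_\beta$ by (i). Moreover, by
Lemma~\ref{lem:guide}(a) and (ii),
\[ T_\beta\cap V_{j+1}\;\subseteq\;P_\beta\;\subseteq\;G_\alpha \]
so $V_{j+1}\setminus G_\alpha$ misses $T_\beta$ too.

The search adds domains of rankings that belong to the side opposite to that
of $\beta$, lie in $V_{\le j}$, and are valid over $G_\beta$. The set $T_\beta$
is a $j$-prefix that is disjoint from $G_\beta$. By Lemma~\ref{lem:cross},
these domains miss $T_\beta$.

The last assignment adds $V\setminus G_\gamma$. This set misses $T_\beta$ by
(iii) for $\Run(\beta,\gamma)$.
\EndProof

\begin{corollary}\label{cor:two}
Let $s$ own level $d$. If $\TA$ is good, then $E^s\subseteq Z(\TA,\TB)$ for
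every $\TB$. If $\TB$ is good, then $Z(\TA,\TB)\subseteq E^s$ for every $\TA$.
\end{corollary}
\Proof
The first claim is (iii) for the outermost call. The second is (i) for the
root of $\TB$, whose set $T$ is $E^{1-s}$.
\EndProof

We turn to evaluation. A \emph{growth program} is a sequence of assignments to
set variables that are initially empty. Each assignment is of one of two
kinds:
\begin{itemize}
\item a \emph{plain} assignment $G:=G\cup H$, where $H$ is a boolean
  combination, of bounded size, of set variables and sets $V_j$;
\item a \emph{search} $G:=\Ext_j(G)$, where $j$ is the same for all searches
  on $G$.
\end{itemize}
The \emph{weight} of the program is the sum of the numbers $p_j$ over the
variables that are searched. A variable contributes once, no matter how often
it is searched.

\begin{lemma}\label{lem:eval}
Given a growth program with $I=O(m)$ assignments and weight $\Pi$, membership
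in the final value of any of its variables can be decided in space
\[ O\bigl((I+n/K+dK\Pi)\,\log^2 m\bigr) \]
\end{lemma}
\Proof
Write $G^t$ for the value of $G$ after $t$ assignments. Put
\[ L=\lceil n/K\rceil \qquad\quad b=\lceil\log_2(n+1)\rceil \qquad\quad \Delta=mb \]
We use one global array $c$ of $Lb$ counters. They hold natural numbers and
are initially zero. By induction on $t$, we define a procedure $\Mem(G,t,v)$
with this specification:
\begin{quote}
Whatever the contents of $c$ on entry, $\Mem(G,t,v)$ reports whether
$v\in G^t$, and on exit $c$ has those contents again.
\end{quote}
Its recursive calls all have smaller $t$. We consider three cases.

\Case{$t=0$}
The answer is no.

\Case{assignment $t$ is plain, or assigns a variable other than $G$}
The answer is determined by $\lambda(v)$ and a bounded number of calls with
$t-1$.

\Case{assignment $t$ is $G:=\Ext_j(G)$}
If $v\in G^{t-1}$, the answer is yes. Otherwise, let $s$ own $j$, and call an
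$s$-ranking $(D,r)$ a \emph{candidate} if $v\in D\subseteq V_{\le j}$ and
$|D|\le p_j$. We must decide whether some candidate is valid over $G^{t-1}$. A
candidate can be written in $\ell=p_j(d+1)b$ bits, so there are at most
$2^\ell$ of them.

First we split $G^{t-1}$ into an old part and a recent part. Let $u\ge0$ be the
least index with
\begin{equation}\label{eq:u}
  |G^{t-1}|-|G^u|\;\le\;L
\end{equation}
Then $u\le t-1$ and $G^u\subseteq G^{t-1}$. Let $z\in\{0,1\}^{Lb}$ list the
members of $G^{t-1}\setminus G^u$ in increasing order, as $b$-bit numbers,
padded with zeros to $L$ entries. We can compute $u$, and any one bit of $z$,
by counting the answers to recursive calls. This takes $O(\log m)$ bits of
local storage. We store $u$, but we do not store $z$.

Next we express the number of valid candidates as a polynomial in $z$. Let
$x=(x_{a,i})$ be a vector of $Lb$ indeterminates. For $y\in V$, with binary
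digits $y_1,\ldots,y_b$, put
\[ \xi_y(x)\;=\;\sum_{a=1}^{L}\;\prod_{i=1}^{b}
   \bigl(y_i\,x_{a,i}+(1-y_i)(1-x_{a,i})\bigr) \]
Then $\xi_y(z)$ is 1 if $y\in G^{t-1}\setminus G^u$ and is 0 otherwise. A
formula for $f^0_w$ is obtained from that for $f_w$ by negating the variables
and the result. Let $\hat f^s_w$ be the polynomial obtained from the formula
for $f^s_w$ by the replacements
\[ \neg g\mapsto 1-g \qquad g\wedge h\mapsto gh \qquad g\vee h\mapsto g+h-gh \]
It agrees with $f_w^s$ on boolean arguments, and its degree is at most the
number of leaves of the formula. Define the integer polynomial
\[
  Q(x)\;=\sum_{\text{candidates }(D,r)}\;\;\prod_{w\in D}
    \hat f^s_w\bigl(e^{r,w}_1,\ldots,e^{r,w}_n\bigr)
\]
where $e^{r,w}_y$ is 1 if $y\in G^u\cup A_r(w)$ and is $\xi_y(x)$ otherwise. At
$x=z$, the arguments of $\hat f^s_w$ are the bits of $G^{t-1}\cup A_r(w)$.
Hence $Q(z)$ is the number of candidates that are valid over $G^{t-1}$. The
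formulas have at most $m$ leaves in total, so $Q$ has degree at most $\Delta$.

A positive integer that is at most $2^\ell$ has at most $\ell$ distinct prime
factors. So it suffices to compute $Q(z)$ modulo each of the $\ell+1$ least
primes $q>\Delta+1$, one at a time, and to answer yes if some residue is
nonzero. By Chebyshev's bound, these primes have $O(\log m)$ bits.

Fix such a $q$, and let $\tau$ denote the contents of $c$ on entry. We use the
interpolation device of Cook and Mertz~\cite{CM,Goldreich}. For
$1\le k\le\Delta+1$, let $\eta_k=\prod_{k'\neq k}k/(k-k')$, where $k'$ also
ranges over $1,\ldots,\Delta+1$. In the field of integers modulo $q$:
\begin{calc}
 & Q(z)
\hint{=}{$\theta\mapsto Q(z+\theta\tau)$ has degree at most $\Delta$;
         interpolate from the points $1/k$}
 & \sum_{k=1}^{\Delta+1}\eta_k\,Q(z+\tau/k)
\hint{=}{arithmetic}
 & \sum_{k=1}^{\Delta+1}\eta_k\,Q\bigl((\tau+kz)/k\bigr)
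\end{calc}
The procedure computes the last line as follows:
\[
\begin{array}{l}
\mathit{sum}:=0\\
\mbox{\textbf{for} $k:=1,\ldots,\Delta+1$ \textbf{do}}\\
\qquad c:=c+z\\
\qquad \mathit{sum}:=\bigl(\mathit{sum}+\eta_k\,Q(c/k)\bigr)\bmod q\\
c:=c-(\Delta+1)\,z
\end{array}
\]
The updates of $c$ are over the integers. They are made one counter at a time,
and the required bit of $z$ is recomputed each time. Recursive calls may thus
find $c$ partly updated. By the induction hypothesis, they answer correctly
and restore it. So $c=\tau+kz$ during the $k$-th evaluation of $Q$, and
$c=\tau$ at the end.

To evaluate $Q(c/k)$ modulo $q$, run through the candidates, keeping a running
sum and a running product. Evaluate each formula by visiting the larger
operand of every connective first. A value then waits only while a subformula
of at most half the size is evaluated, so at most $\log_2 m$ values wait at
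any time. Moving around in the formula takes $O(\log m)$ bits. At a leaf $y$,
test $y\in A_r(w)$ from the candidate, test $y\in G^u$ by calling
$\Mem(G,u,y)$, and if necessary compute $\xi_y(c/k)$ from the counters. The
evaluation uses $O(\ell+\log^2 m)$ bits, which are released when it ends.
\emph{Its only recursive calls are of the form $\Mem(G,u,y)$.}

\smallskip
This completes the definition of $\Mem$ and establishes its specification. We
now add up the space.

The stack has at most $I+1$ frames. Each of them contributes between 0 and
$\Delta+1$ to any counter. So a counter needs $O(\log m)$ bits, and the array
needs $O((n/K)\log^2 m)$.

Call a frame \emph{heavy} while it is evaluating its polynomial $Q$. A frame
that is not heavy needs $O(\log m)$ bits. We claim that at most $K$ frames on
the stack are heavy for the same variable $G$. Take two such frames, with
indices $t>t'$, and let $u$ be the index that the first one obtained
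from~(\ref{eq:u}). The second frame is, or descends from, a call
$\Mem(G,u,y)$. Hence $1\le t'\le u$, and:
\begin{calc}
 & |G^{t'-1}|
\hint{\le}{$G$ only grows}
 & |G^{u-1}|
\hint{<}{$u$ is the least index that satisfies (\ref{eq:u})}
 & |G^{t-1}|-L
\end{calc}
With $K+1$ such frames, the size would drop by more than $KL\ge n$. This
proves the claim.

A heavy frame for a search at level $j$ needs $O(d\,p_j\log^2 m)$ bits. By the
claim, all heavy frames together need $O(dK\Pi\log^2 m)$ bits.
\EndProof

The two theorems now follow.

\ProofOf{Theorem~\ref{thm:form}}
Let $\TA^*$ and $\TB^*$ be the good guides. We prove both inclusions in one
calculation.
\begin{calc}
 & E^s
\hint{\subseteq}{Corollary~\ref{cor:two}, first claim}
 & \bigcap_{\TB} Z(\TA^*,\TB)
\hint{\subseteq}{$\TA^*$ is one of the guides $\TA$}
 & \bigcup_{\TA}\bigcap_{\TB} Z(\TA,\TB)
\hint{\subseteq}{$\TB^*$ is one of the guides $\TB$}
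 & \bigcup_{\TA} Z(\TA,\TB^*)
\hint{\subseteq}{Corollary~\ref{cor:two}, second claim}
 & E^s
\end{calc}
\EndProof

\ProofOf{Theorem~\ref{thm:space}}
Let $K=\lfloor n^{1/(4d-1)}\rfloor$. Then $n/K\le 2n^{1-1/(4d-1)}$, so it
suffices to use space $O(d^2(n/K)\log^2 m)$. We decide the variables one at a
time.

\Case{$K=1$}
By Lemma~\ref{lem:exist}, and by Lemma~\ref{lem:cross} with $T=E^0$ and
$X=\emptyset$, a variable is true exactly when it belongs to the domain of a
1-ranking that is valid over $\emptyset$. Trying all rankings takes
$O(dn\log m+\log^2 m)$ bits.

\Case{$K\ge2$}
We use Theorem~\ref{thm:form} and enumerate the pairs of guides. A guide has
$O(K^{2d})$ nodes, and $K^{2d}\le K^{4d-2}\le n/K$. For each pair of guides, we
write down the growth program for $Z(\TA,\TB)$ and apply
Lemma~\ref{lem:eval}.

Apart from the outermost call, a call $\Run(\beta,\gamma)$ can only be made by
$\Run(\up(\gamma),\beta)$. So each pair of nodes is called at most once. Every
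call accounts for at most three assignments: its own first line, and the two
lines around it in its caller. Therefore
\[ I \;\le\; 3\Bigl(1+\sum_{j=1}^{d}2R_j\cdot2R_{j+1}\Bigr)
     \;=\; O(K^{4d-2}) \;=\; O(n/K) \]
In particular, the program can be generated and stored in $O((n/K)\log m)$
bits. Searches at level $j$ apply only to the variables of nodes of level
$j+1$. Therefore
\[ \Pi \;\le\; \sum_{j=1}^{d}2R_{j+1}\,p_j
       \;\le\; \sum_{j=1}^{d}\frac{4nR_{j+1}}{R_j} \;=\; \frac{4dn}{K^2} \]
Lemma~\ref{lem:eval} now gives space $O(d^2(n/K)\log^2 m)$.
\EndProof

\section{Applications}

In each application, the system of equations is computable from the input in
logarithmic space. Its symbols are recomputed when needed and are not stored.

\begin{corollary}
A parity game with $n\ge2$ vertices and priorities in $\{1,\ldots,d\}$, where
$d\le n$, can be solved in space $O(d^2n^{1-1/(4d-1)}\log^2 n)$. For B\"uchi
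games this is $O(n^{6/7}\log^2 n)$.
\end{corollary}
\Proof
As usual, every vertex has a successor, and player Even wins a play if the
highest priority that occurs infinitely often is even. Let $\lambda(v)$ be the
priority of $v$, and give the even levels the sign $\nu$. Let $f_v$ be the
disjunction of the successors if Even moves at $v$, and their conjunction
otherwise.

Take the ranking of $E^1$ from Lemma~\ref{lem:exist}. Validity gives Even a
positional strategy under which every move from a vertex $v\in E^1$ leads into
$A_r(v)$. As in Lemma~\ref{lem:cross}, the highest level on a cycle of such
moves cannot be owned by side~1, so it is even. Thus Even wins from $E^1$.
Dually, the opponent wins from $E^0$. Now apply Theorem~\ref{thm:space}.
\EndProof

Let $\mathrm{LFP}^k$ consist of the sentences of least fixpoint logic in which
every fixpoint relation has arity at most $k$ and no fixpoint operator has
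first-order parameters. The latter means that the free first-order variables
of a defining formula are among the arguments of the relation it defines.
Simultaneous definitions and arbitrary nesting are allowed. Define
$\mathrm{PFP}^k$ in the same way from partial fixpoints. It is at least as
expressive as $\mathrm{LFP}^k$.

\begin{corollary}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For every sentence of $\mathrm{LFP}^k$ there is an $\varepsilon>0$
  such that the sentence can be evaluated on structures with $N$ elements in
  space $O(N^{k-\varepsilon})$. With $k=1$, this covers every fixed formula of
  the modal $\mu$-calculus.
\item[(b)] Some property of finite words, viewed as ordered structures, is
  definable in $\mathrm{PFP}^k$ but not in $\mathrm{LFP}^k$.
\end{itemize}
\end{corollary}
\Proof
For (a), we use the standard translation of nested fixpoint terms into systems
of equations~\cite{AN}. Push negations inward, which turns some least
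fixpoints into greatest ones. Give each fixpoint operator its own level, above
those of its subformulas, and insert empty levels to make the signs alternate.
Introduce one boolean variable for each fixpoint relation and each tuple of
arguments. To obtain its equation, replace the fixpoint subformulas of the
defining formula by their relations, and expand the quantifiers into
conjunctions and disjunctions. Since there are no parameters, $n=O(N^k)$.
Moreover $m=N^{O(1)}$, and $d$ depends only on the sentence. The sentence is a
first-order statement about the solution, so Theorem~\ref{thm:space} gives
(a).

For (b), the Space Hierarchy Theorem~\cite{SHL} gives a language that is
decidable in space $O(N^k)$ but not in space $o(N^k)$. By (a), it is not
definable in $\mathrm{LFP}^k$. A configuration of its machine can be held in a
fixed number of $k$-ary relations, with tape cells indexed by tuples in
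lexicographic order. The initial configuration and the step function are
first-order definable. If halting configurations are left unchanged, one
simultaneous partial fixpoint yields the final configuration. So the language
is definable in $\mathrm{PFP}^k$.
\EndProof

\section{Related Work and Acknowledgments}

The starting point of this work is the question of Kuncak and Leino~\cite{KL}:
whether a suitable closed form can improve on iterating the entire system.
They measure the length of the expression for one least fixpoint. We measure
the space needed to evaluate it, and we allow alternation.

Recovering the value of a polynomial from registers that already hold other
data is the idea of Cook and Mertz~\cite{CM}. We follow Goldreich~\cite{Goldreich}
in viewing it as interpolation along a line. Borrowing full memory and then
restoring it is the catalytic computation of Buhrman \emph{et
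al.}~\cite{BCKLS}. Williams~\cite{Williams} used the Cook--Mertz procedure to
improve the simulation of time by space due to Hopcroft, Paul, and
Valiant~\cite{HPV}. Shalunov~\cite{Shalunov} applied it directly to acyclic
circuits of bounded fan-in, and a recent preprint~\cite{OneTape} reaches space
about $t^{2/5}$ for one-tape machines that run in time $t$. Those bounds are in
terms of running time or number of gates. The bound in Lemma~\ref{lem:eval}
depends on how much the sets can grow, although a single assignment may
involve an exponential search.

Several ideas in the Guided Closed Form come from the literature on parity
games and the $\mu$-calculus. Rankings are the signatures of Streett and
Emerson~\cite{SE} and the progress measures of Jurdzi\'nski~\cite{Jur}, which
Hasuo, Shimizu, and C\^{\i}rstea~\cite{HSC} extended to systems of equations.
Searching for small certified sets, so that recursion is needed only for large
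ones, is due to Jurdzi\'nski, Paterson, and Zwick~\cite{JPZ}; see also
Schewe~\cite{Schewe}. Recursion guided by one tree for each player appears in
the work of Jurdzi\'nski and Morvan~\cite{JM}, which builds on that of
Parys~\cite{Parys}. Keeping approximations from one recursive call to the next
goes back to Long \emph{et al.}~\cite{LBCJM}, and a symmetric version is given
in~\cite{JMOT}. What we add is the balance that makes these ideas save space:
every search is attached to a growing set, and the number of such sets times
the search size is only $O(n/K^2)$ at each level.

The space-conscious algorithms for parity games in~\cite{JL,FJSSW} use
quasi-linear space and quasi-polynomial time, for any number of priorities.
Recent preprints report polynomial bounds on the number of function
evaluations for nested fixpoints~\cite{Queries} and on the running time for
parity games~\cite{Strong}. Our proof does not use them. We do not know
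whether systems with an unbounded number of levels can be solved in space
$n^{1-\varepsilon}\log^{O(1)}m$ for one fixed $\varepsilon>0$.

\end{document}
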